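\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{prop}{\bfseries Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}

\title{\LARGE Known Out-Degrees Do Not Give Diameter-Time Averaging\\
\Large A Polynomial Worst-Case Lower Bound for All Short-Packet Protocols\\
on Directed Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ nodes that must compute the average of their initial values over a strongly connected network of one-way links. In each time step, a node broadcasts one packet. It knows its in-neighbors and its out-degree, but not the identities of its out-neighbors. This is the setting of ratio consensus (push-sum) and of its running-sum version for packet-dropping links. Over bidirectional links, the average can be computed in time proportional to the diameter $D$. We prove that over one-way links every protocol with packets of polylogarithmic size is polynomially slower in the worst case, even with unique identifiers, shared randomness, unlimited memory and no packet loss. Fix a small $\delta>0$ and ignore factors polylogarithmic in $n$. On bounded-degree networks of diameter $O(\log n)$, averaging binary values to within $\epsilon\le n^{-\delta}$ requires $\min\{n^{1/6},\epsilon^{-1/4}\}$ steps. Exact averaging requires $n^{1/6}D^{2/3}$ steps whenever $40\log n\le D\le n^{1/2-\delta}$, and it requires $n^{1/6-\delta}$ steps at diameter $O(1/\delta)$ if degrees are unrestricted. On a variant of the hard networks, ratio consensus itself is optimal up to a factor $O(\log^2 n)$. The proof embeds an integer martingale in the Boolean cube, so that a network with publicly known out-degrees encodes a number-on-the-forehead communication problem.
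\end{abstract}

\begin{small}
\noindent\textbf{Note to readers:} The technical development begins in Section~\ref{s_prelim}. The theorems are stated in full in Section~\ref{s_main}. Logarithms are to base 2.
\end{small}

\section{Introduction}
\label{s_intro}

This paper asks how quickly an average can be computed in the communication model of Vaidya, Hadjicostis and Dom\'inguez-Garc\'ia \cite{VHD}. In that model links are directed, every transmission is a broadcast, and nothing is acknowledged. A node knows whom it hears, and it knows how many nodes hear it. The second piece of knowledge drives the ratio consensus algorithm \cite{KDG,Benezit}: a node that knows its out-degree can split its value among its listeners so that the total in the network is conserved. By exchanging running sums, the nodes can conserve the total even when packets are dropped \cite{VHD}. Knowledge of out-degrees has become the standard assumption for averaging and optimization over directed graphs \cite{NOR}.

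The speed of these iterations is governed by the ergodicity of a product of stochastic matrices \cite{VHD,GS}, and it can be poor on a network of small diameter. Over bidirectional links this slowness is a property of the iterations only. A spanning tree computes the exact average of binary values in $O(D)$ steps with $O(\log n)$-bit packets \cite{Peleg}. One might therefore hope that a better algorithm, free to use identifiers, randomness, memory and coding, could turn known out-degrees into an averaging time polynomial in $D$, $\log n$ and $\log(1/\epsilon)$ over one-way links as well.

We show that there is no such algorithm. Let packets have $B$ bits, let $D\ge 40\log n$, and put
\[
X=\min\Big\{\big(n/(BD^2)\big)^{1/6},\ (\epsilon BD)^{-1/4}\Big\}.
\]
Provided that $X$ exceeds a constant times $\log n$, every broadcast protocol needs $\Omega(DX/\log^2 n)$ steps to reach accuracy $\epsilon$ on some bounded-degree network of diameter at most $D$ (Theorem~\ref{t_main}). This holds even when every node is told the out-degrees of all nodes. Thus, with polylogarithmic packets, neither averaging nor the minimization of a sum of quadratics can converge geometrically at a rate controlled by $D$ and $\log n$ (Corollary~\ref{c_rate}). If large degrees are allowed, a polynomial bound holds already at constant diameter (Theorem~\ref{t_const}). Finally, there are lossless networks of logarithmic diameter on which ratio consensus takes polynomial time and no short-packet protocol is faster by more than a factor $O(\log^2n)$ (Theorem~\ref{t_tight}). We do not claim that the exponents in $X$ are optimal. On the positive side, flooding all values takes $O(n)$ steps, and flooding a random sample takes $O(D+\epsilon^{-2})$ steps (compare \cite{MS}).

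The closest earlier work is that of Kuhn and Oshman \cite{KO}, whose nodes are not given their out-degrees. They proved that estimating the size of a directed broadcast network of diameter 2 to relative error $\epsilon$ takes $\Omega(\min\{n,\epsilon^{-2}\}/B)$ steps. Related problems are treated in \cite{DKO12}. The difficulty in that setting is that a node may be counted once or twice, and division by the out-degree removes precisely this difficulty (Section~\ref{ss_obstacle}). Other negative results concern restricted classes of iterations \cite{OT}, or deterministic anonymous nodes, either without out-degrees \cite{HT} or in changing networks \cite{DV}. To our knowledge, no polynomial lower bound on the time to reach a given accuracy was known for unrestricted protocols on static low-diameter networks with known out-degrees.

Our networks combine long paths with a narrow shortcut, an idea that comes from the lower bounds of \cite{PR,DasSarma} for bidirectional networks. Those bounds use two-party communication complexity. We use $O(\log n)$ parties in the number-on-the-forehead model, together with the inequality of Babai, Nisan and Szegedy \cite{BNS}. Three-party reductions of this type were applied to triangle detection in \cite{DKO14}. The new ingredient here is a way to rewire a network, in many independent directions, so that all out-degrees are preserved, the diameter stays small, and each party is blind to one direction.

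Section~\ref{s_prelim} describes the model. Section~\ref{s_scheme} develops the combinatorial construction, and Section~\ref{s_net} turns it into a family of networks. Section~\ref{s_comm} contains the communication analysis. The theorems are proved in Section~\ref{s_main}, and Section~\ref{s_concl} discusses what remains open.

\section{Preliminaries}
\label{s_prelim}

We first fix the model, then recall ratio consensus, and then explain why it is an obstacle to lower bounds.

\subsection{Network Communication Model}

A \emph{network} is a fixed, strongly connected directed graph on the nodes $1,\dots,n$, without loops or parallel links. Node $i$ has an initial value $v_i\in\{0,1\}$ and out-degree $d_i$. It knows $i$, $v_i$, $d_i$, the identities of its in-neighbors, $n$, and a bound $D$ on the diameter. All nodes see a common infinite random string.

Time proceeds in synchronous steps. In each step, every node broadcasts one of $2^B$ possible packets, and all of its out-neighbors receive that packet together with the identity of the sender. (If silence is allowed, it counts as one of the packets.) The packet may be any function of what the node knew initially and has received in earlier steps. Memory and computation are unlimited.

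\begin{definition}
A protocol \emph{$\epsilon$-averages in $T$ steps} on a family of networks if, for every network in the family and all initial values, the estimate held by node 1 after step $T$ is within $\epsilon$ of $\frac1n\sum_i v_i$ with probability at least $2/3$.
\end{definition}

Only one node has to be accurate, and it need not know that it is. Exact averaging is the case $\epsilon=0$. Our lower bounds also apply when each packet is delivered independently with probability $q$, as in \cite{VHD}, since a receiver on a reliable link can discard packets at random by itself.

\subsection{Ratio Consensus}

Let $M[i,j]=1/(d_i+1)$ if $j=i$ or $j$ is an out-neighbor of $i$, and let $M[i,j]=0$ otherwise. Starting from the row vectors $y_0=(v_1,\dots,v_n)$ and $z_0=(1,\dots,1)$, ratio consensus computes
\begin{equation}
y_t=y_{t-1}M,\qquad z_t=z_{t-1}M. \label{e_ratio}
\end{equation}
The estimate of node $i$ is $y_t[i]/z_t[i]$.

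\subsection{Why Out-Degrees Obstruct a Lower Bound}
\label{ss_obstacle}

Suppose that many nodes are each heard by one or both of two collecting nodes, and that the collectors can exchange few bits. If out-degrees are unknown, the collectors must in effect compute the size of an intersection, which is the kind of hardness used in \cite{KO}. If out-degrees are known, each node broadcasts $v_i/d_i$, and the two collectors add their totals. The same remedy works for any number of collectors, and through any shallow arrangement of intermediate nodes.

A hard network must therefore hold mass away from the collectors for a long time, although each of its nodes has a short path to a collector. It must also prevent every other use of those short paths.

\section{A Martingale on the Boolean Cube}
\label{s_scheme}

Throughout, $\beta\ge2$ and $h\ge1$ are integers, and
\[
Q=\beta^h,\qquad L=2h(Q-1),\qquad m=\lceil\log (2Q)\rceil .
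\]
Note that $L\ge Q$ and $h\le m$. We write $|x|$ for the number of ones in a binary vector $x$, and $\one_S$ for the indicator function of a set $S$.

\subsection{Intuition Behind the Construction}

Our network will consist of many gadgets, each holding one bit, and of a few collectors that listen to them. The wiring of a gadget is selected by a point $x\in\{0,1\}^k$, in such a way that collector $j$ notices nothing when the $j$-th bit of $x$ is flipped. The gadget's bit counts toward the sum when $x$ lies in a certain set $K$.

To count that bit exactly once without discussing the gadget, the collectors would need shares that add up to $\one_K(x)$, with the $j$-th share independent of $x_j$. Each such share has the same total over the even points of the cube as over the odd points. So no shares exist if $K$ has more even than odd points, for the same reason that a mutilated chessboard cannot be tiled by dominoes.

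We attach such a set to every node of the gadget. Preserving out-degrees then forces the excess of even points to be a martingale along a random walk through the gadget, with value zero at the collectors. Small diameter means that this martingale must be able to reach zero quickly from anywhere. We construct a long-lived martingale with this property and with small integer values, and then realize it by sets. The proofs below do not rely on this informal discussion.

\subsection{The Layered Scheme}

A \emph{scheme} consists of \emph{states} arranged in layers $0,\dots,L$. Each state $w$ has an integer value $a(w)$. A state $w$ in a layer $\ell<L$ has $d_w$ outgoing \emph{arcs}, where $1\le d_w\le\beta$. An arc either leads to a state in layer $\ell+1$, and has the value of that state, or is an \emph{exit}, and has value 0. Parallel arcs are allowed, and distinct states may have equal values.

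\begin{lemma}
\label{l_scheme}
There is a scheme with the following properties.
\begin{itemize}
\item[(S1)] Each layer has at most four states, all values lie in $[0,2Q]$, and layer 0 contains a state $w_0$ of value $Q$.
\item[(S2)] The value of each state outside layer $L$ is the mean of the values of its arcs.
\item[(S3)] From each state there is a path of at most $4h$ arcs that ends with an exit or ends in layer $L$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
A state \emph{waits} if it has a single arc, leading to a state of the same value. We also use a \emph{rounding} procedure, which is a $\beta$-ary form of bold play \cite{DS}. Consider an interval $[\alpha,\alpha+Q]$ and a state, called the \emph{runner}, of value $\alpha+b$ with $0\le b<Q$. Write $\beta b=jQ+b'$ with $0\le b'<Q$, so that $0\le j\le\beta-1$. Give the runner $j$ arcs to a state of value $\alpha+Q$, then $\beta-1-j$ arcs to a state of value $\alpha$, and one arc to a new runner of value $\alpha+b'$. This satisfies (S2). The two endpoint states wait. After $h$ such moves the runner's offset is $\beta^hb \bmod Q=0$, and we identify the runner with the lower endpoint.

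The scheme is a sequence of epochs $e=1,\dots,Q-1$, each with $2h$ moves. Epoch $e$ begins with two states, of values $Q+e-1$ and $Q$.

In the first $h$ moves, the former state is rounded in the interval $[e,Q+e]$. The latter has two arcs, one to the upper endpoint $Q+e$ and one to a state of value $Q-e$, which then waits. This leaves three states, of values $e$, $Q-e$ and $Q+e$.

In the last $h$ moves, the state $Q+e$ waits. The states $e$ and $Q-e$ are both rounded in $[0,Q]$, with a common upper endpoint, and all arcs to the lower endpoint are exits. This leaves two states, of values $Q+e$ and $Q$, as the next epoch requires.

Properties (S1) and (S2) hold by construction. From either initial state of an epoch, following runners and waiting states leads to an exit within that epoch. From any other state, every path reaches an exit, the start of the next epoch, or layer $L$ within $2h$ arcs. This gives (S3).
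\end{IEEEproof}

\subsection{Realization of the Scheme by Nested Sets}

Let $R=4mL$. Using a Gray code that starts at the zero vector, identify $0,1,\dots,R$ with consecutive vertices of a path in the cube of dimension $\lceil\log(R+1)\rceil$. The pairs $(r,c)$ with $0\le r\le R$ and $c\in\{0,1\}^{m+1}$ are then distinct vertices of the cube $\{0,1\}^k$, where $k=\lceil\log(R+1)\rceil+m+1$. Since $R+1\le 8mhQ$ and $2^{m}<4Q$,
\begin{equation}
2^k\le128\,m^2Q^2 , \label{e_k}
\end{equation}
and in particular $k=O(m)$. The vertex $(r,c)$ has the parity of $r+|c|$. Let $E_r$ and $O_r$ be the sets of even and of odd vertices of the form $(r,c)$. Each has $2^m\ge2Q$ elements. Define
\[
Z_r=\bigcup_{r\le\rho<R}(O_\rho\cup E_{\rho+1}).
\]
Let $\cone$ be the cone of nonnegative real combinations of the functions $\one_{\{x,x'\}}$, where $\{x,x'\}$ ranges over the edges of the cube. The edges $\{(\rho,c),(\rho+1,c)\}$ match $O_\rho$ with $E_{\rho+1}$, so $\one_{Z_r}\in\cone$. For $f:E_r\to[0,1]$, extended by zero to the cube, write $[f]_r=f+\one_{Z_r}$.

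The next lemma says that an excess can be rearranged arbitrarily at the cost of $4m$ rows. Its proof is a fractional version of routing in a Bene\v{s} network \cite{Benes}.

\begin{lemma}
\label{l_route}
Let $r$ be even, with $r+4m\le R$. If $f:E_r\to[0,1]$ and $g:E_{r+4m}\to[0,1]$ have the same sum, then $[f]_r-[g]_{r+4m}\in\cone$.
\end{lemma}

\begin{IEEEproof}
Regard a function on $E_\rho$ as a function of $c$. Let $c^i$ be $c$ with its $i$-th bit flipped, and let $(\tau_i\phi)(c)=\phi(c^i)$. For any $\rho<R$ and $\phi:E_\rho\to[0,1]$,
\begin{align*}
[\phi]_\rho-[\tau_i\phi]_{\rho+1}
&=\phi+\one_{O_\rho}+\one_{E_{\rho+1}}-\tau_i\phi\\
&=\sum_{(\rho,c)\in E_\rho}\Big(\phi(c)\,\one_{\{(\rho,c),(\rho,c^i)\}}
+(1-\phi(c))\,\one_{\{(\rho,c^i),(\rho+1,c^i)\}}\Big)\in\cone .
\end{align*}
For $1\le i\le m$, let $\sigma_i=\tau_i\tau_{m+1}$, which is an involution. Applying the identity twice shows that $\cone$ contains each of
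\[
[\phi]_\rho-[\phi]_{\rho+2},\qquad [\phi]_\rho-[\sigma_i\phi]_{\rho+2},\qquad [\sigma_i\phi]_\rho-[\phi]_{\rho+2}.
\]
Put $A_i\phi=(\phi+\sigma_i\phi)/2$, which again takes values in $[0,1]$. Averaging the first of these three functions with each of the other two gives
\begin{equation}
[\phi]_\rho-[A_i\phi]_{\rho+2}\in\cone
\qquad\text{and}\qquad
[A_i\phi]_\rho-[\phi]_{\rho+2}\in\cone . \label{e_avg}
\end{equation}
The operator $A_m\cdots A_1$ averages over all translations by vectors of even weight. It therefore maps $f$ and $g$ to the same constant function $\gamma$. Using the first relation in \eqref{e_avg} $m$ times gives $[f]_r-[\gamma]_{r+2m}\in\cone$. Using the second $m$ times gives $[\gamma]_{r+2m}-[g]_{r+4m}\in\cone$. Adding these proves the lemma.
\end{IEEEproof}

\begin{lemma}
\label{l_sets}
Each state $w$ of the scheme can be given a set $K(w)\subseteq\{0,1\}^k$ with the following properties.
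\begin{itemize}
\item[(K1)] $\sum_{x\in K(w_0)}(-1)^{|x|}=Q$.
\item[(K2)] If there is an arc from $w$ to $w'$, then $K(w')\subseteq K(w)$.
\item[(K3)] For each $w$ outside layer $L$ there are functions $\lambda_{w,1},\dots,\lambda_{w,k}$ from $\{0,1\}^k$ to the nonnegative integers, with $\lambda_{w,j}(x)$ independent of $x_j$, such that
\begin{equation}
d_w\one_{K(w)}=\sum_{w\to w'}\one_{K(w')}+\sum_{j=1}^k\lambda_{w,j}. \label{e_balance}
\end{equation}
The first sum runs over the arcs of $w$ that are not exits.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For $w$ in layer $\ell$, choose any $S(w)\subseteq E_{4m\ell}$ with $a(w)$ elements, and set $K(w)=S(w)\cup Z_{4m\ell}$. The set $Z_0$ has equally many even and odd points, which gives (K1). If $w'$ is in layer $\ell+1$, then $K(w')\subseteq Z_{4m\ell}$, which gives (K2).

For (K3), apply Lemma~\ref{l_route} with $r=4m\ell$, $f=\one_{S(w)}$ and $g=d_w^{-1}\sum_{w\to w'}\one_{S(w')}$. The sums of $f$ and $g$ agree by (S2). Multiply the conclusion by $d_w$, and add $\one_{Z_{4m(\ell+1)}}\in\cone$ once for each exit of $w$. The result is
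\[
d_w\one_{K(w)}-\sum_{w\to w'}\one_{K(w')}\in\cone .
\]
This function is integer-valued. The cube is bipartite, so its vertex--edge incidence matrix is totally unimodular \cite{Schrijver}, and the function is therefore a nonnegative \emph{integer} combination of edge indicators. Let $\lambda_{w,j}$ collect the terms whose edges point in direction $j$. Each such term is independent of $x_j$.
\end{IEEEproof}

It follows from \eqref{e_balance} that $\lambda_{w,j}\le\beta$, and that $\lambda_{w,j}$ vanishes outside $K(w)$.

\section{Formulation as a Family of Networks}
\label{s_net}

We now build the hard networks and list their properties. Fix a further integer $s\ge1$, and put
\begin{equation}
T=Qs,\qquad \Gamma=(k+1)TB,\qquad N=2^{2k+1}(\Gamma+2). \label{e_par}
\end{equation}
By \eqref{e_k}, $N=O(m^5Q^5sB)$. We assume that
\begin{equation}
n\ge C_0\,m^7\beta\,Q^6s^2B , \label{e_n}
\end{equation}
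where $C_0$ is a sufficiently large absolute constant, and we set $U=\lfloor n/(4N)\rfloor$. Then $U\ge n/(8N)$.

An \emph{instance} consists of a bit $u_g$ and a point $x_g\in\{0,1\}^k$ for each $g=1,\dots,N$. The points determine the links. The points and bits together determine the initial values.

\subsection{Nodes, Links and Initial Values}

Every tree below is a $\beta$-ary tree filled level by level, so its depth is at most $\nu=\lceil\log_\beta n\rceil$. The following nodes and links are the same in all instances.

\begin{enumerate}
\item \emph{Gadgets.} Gadget $g$ has a \emph{state node} $(g,w)$ for each state $w$. For each arc $w\to w'$ that is not an exit, it has a separate directed path of $s$ \emph{relays}, the last of which has a link to $(g,w')$. It also has $U$ \emph{input nodes}, forming an in-tree whose root has a link to $(g,w_0)$.

\item \emph{Collectors.} For $j=0,\dots,k$, collector $j$ contains $\beta$ numbered \emph{receivers} for every state node. The nodes of collector $j$ form an in-tree, whose root is called \emph{hub} $j$.

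\item \emph{Output tree.} Nodes $p_0,\dots,p_k$ form an in-tree with root $p_0$, which is node 1. Hub $j$ has a link to $p_j$.

\item \emph{Distribution tree.} A set of $\lceil n/2\rceil$ nodes forms an out-tree, and $p_0$ has a link to its root. Each of these nodes has one more link, to a node outside the distribution tree. These links are chosen so that every outside node receives one or two of them.
\end{enumerate}

The state nodes, relays, receivers and output nodes number at most
\[
4N(L+1)\big(1+\beta s+\beta(k+1)\big)+k+1=O(m^7\beta Q^6s^2B),
\]
which is at most $n/8$ by \eqref{e_n}. The input nodes number at most $n/4$. We add spare nodes to collector 0 so that the total is exactly $n$. The nodes of the output and distribution trees are called \emph{public}.

Call the state node $(g,w)$ \emph{attached} if $x_g\in K(w)$, and \emph{detached} otherwise. A relay or input node is called attached or detached according to the state node to which it leads. Only the links that leave state nodes depend on the instance. With $d_w=1$ for the states in layer $L$, they are as follows.
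\begin{itemize}
\item[(W1)] If $(g,w)$ is detached, or if $w$ is in layer $L$, then $(g,w)$ has links to its first $d_w$ receivers in collector 0.
\item[(W2)] Otherwise, $(g,w)$ has a link to the first relay of each arc $w\to w'$ for which $(g,w')$ is attached. In addition, for each $j=1,\dots,k$, it has links to its first $\lambda_{w,j}(x_g)$ receivers in collector $j$.
\end{itemize}

The input nodes of gadget $g$ have initial value $u_g$ if they are attached. All other initial values are 0. The average is therefore $UF/n$, where
\begin{equation}
F=\sum_{g=1}^N u_g\,\one_{K(w_0)}(x_g). \label{e_F}
\end{equation}

\subsection{Structure and Properties of the Networks}

\begin{itemize}
\item[(N1)] \emph{Each node has the same out-degree in all instances, and all in-degrees and out-degrees are at most $5\beta$.}

By (W1), (W2) and \eqref{e_balance}, the node $(g,w)$ always has out-degree $d_w$. The outgoing links of all other nodes are fixed, and each node has at most $\beta+1$ of them. A state node has in-degree at most $4\beta+2$ by (S1). Any other node has in-degree at most $\beta+3$.

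\item[(N2)] \emph{The graph is strongly connected and has diameter at most $9hs+10\nu$.}

A detached state node has a link to a collector. From an attached state node, follow the path given by (S3). An arc to an attached state is realized by $s+1$ links. If the next arc is an exit or leads to a detached state, then \eqref{e_balance} forces $\lambda_{w,j}(x_g)>0$ for some $j$, so the current node has a link to a collector. The same is true in layer $L$, by (W1). Hence a state node reaches a collector within $4h(s+1)+1$ links.

Any gadget node reaches a state node within $s+\nu+1$ links. A distribution node leaves its tree in one link. A collector node or output node reaches $p_0$ within $2\nu+1$ links, and $p_0$ reaches every node within $\nu+2$ links. The total is at most $4h(s+1)+s+4\nu+6\le 9hs+10\nu$.

\item[(N3)] \emph{A gadget node has the same in-neighbors in all instances in which it is attached. These are distribution nodes and attached nodes of the same gadget.}

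The only gadget nodes with a variable incoming link are first relays. If the first relay of an arc $w\to w'$ is attached, then $(g,w')$ is attached. By (K2) so is $(g,w)$, and by (W2) the link is present.

\item[(N4)] \emph{A detached node has initial value 0. Its in-neighbors are distribution nodes and detached nodes of the same gadget.}

Neither (W1) nor (W2) creates a link to a detached relay.
\end{itemize}

\section{Communication Analysis of the Networks}
\label{s_comm}

We recall a tool from multiparty communication complexity. We then show that a fast averaging protocol would approximate $F$ with little communication, and that this is impossible.

\subsection{Some Results on Number-on-the-Forehead Protocols}

There are $k+1$ players and an input $\xi=(\xi_0,\dots,\xi_k)$ from a product of finite sets. Player $j$ sees every component except $\xi_j$. The players write bits on a common board in a fixed order, and may use shared randomness. Their output is a function of the board and of the shared randomness.

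A \emph{cylinder intersection} is a function $\chi=\prod_{j}\chi_j$ in which each $\chi_j$ is $\{0,1\}$-valued and independent of $\xi_j$. In a deterministic protocol, the indicator of the inputs that produce a given board is a cylinder intersection: the factor $\chi_j$ checks the bits written by player $j$.

The following inequality results from $k+1$ applications of the Cauchy--Schwarz inequality, each of which removes one factor $\chi_j$. The argument is due to Babai, Nisan and Szegedy \cite{BNS}; see \cite{VW} for complex-valued functions.

\begin{prop}
\label{p_bns}
Let $\Psi$ be a real function of $\xi$, and let $\chi$ be a cylinder intersection. Let $\xi$, $\xi^0$ and $\xi^1$ be independent uniform inputs. For $\omega\in\{0,1\}^{k+1}$, put $\xi^\omega=(\xi_0^{\omega_0},\dots,\xi_k^{\omega_k})$. Then
\[
\Big|\Ex\,\chi(\xi)e^{\mathrm{i}\Psi(\xi)}\Big|^{2^{k+1}}
\le\Ex\exp\Big(\mathrm{i}\sum_\omega(-1)^{|\omega|}\Psi(\xi^\omega)\Big).
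\]
\end{prop}

We take $\xi_0=(u_1,\dots,u_N)$. For $j\ge1$, the component $\xi_j$ consists of the $j$-th bits of $x_1,\dots,x_N$. Thus player 0 knows the whole graph, and every other player knows all the bits $u_g$.

\subsection{Simulation of an Averaging Protocol}

\begin{lemma}
\label{l_sim}
For any broadcast protocol with $B$-bit packets, the players can write $\Gamma$ bits that, together with the shared randomness, determine the estimate of node 1 after step $T$.
\end{lemma}

\begin{IEEEproof}
Fix the random string. For $t=1,\dots,T$, each player $j$ writes the packet that hub $j$ broadcasts in step $t$. We show by induction on $t$ that the player can compute this packet.

Suppose that the packets of the hubs in steps $1,\dots,t-1$ are on the board. Public nodes hear only hubs and other public nodes, and their initial knowledge is the same in all instances. Hence every player can compute the packets of all public nodes through step $t$.

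For a gadget $g$ and a bit $u$, define the \emph{reference run} as follows. The input nodes get the value $u$, and the other nodes of the gadget get 0. Each node gets its out-degree from (N1) and its in-neighbors from (N3). The nodes then execute the protocol, receiving the actual packets of the distribution nodes. Every player can compute both reference runs through step $t$. We use two facts about them.
\begin{itemize}
\item[(a)] By (N1), (N3) and induction on time, each attached node of gadget $g$ sends the same packets in the actual execution as in the reference run with $u=u_g$.
\item[(b)] Within the gadget, every path from an input node to a state node of layer $L$ has at least $L(s+1)>T$ links. So such a state node sends the same packets in both reference runs through step $t$.
\end{itemize}

Let $j\ge1$. The links that enter collector $j$ from the gadgets are determined by the numbers $\lambda_{w,j}(x_g)$, which player $j$ knows by (K3). These links all come from attached nodes. The player knows each $u_g$, and so by (a) knows the packets on these links. All other links into the collector come from public nodes. Player $j$ can therefore run the whole collector and obtain the packet of its hub.

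Player 0 knows all the links. A gadget node heard by collector 0 is either detached or an attached node of layer $L$. By (N4), the player can run the detached nodes from the public packets. By (a) and (b), the packets of the attached nodes of layer $L$ can be read from the reference run with $u=0$. Player 0 can therefore run collector 0.

This completes the induction. After $T$ steps the board holds $(k+1)TB=\Gamma$ bits, and it determines everything that the public node $p_0$ has received.
\end{IEEEproof}

\begin{lemma}
\label{l_disc}
No number-on-the-forehead protocol that writes $\Gamma$ bits can output, on every instance, a number $\hat F$ satisfying $|\hat F-F|\le Q/10$ with probability at least $2/3$.
\end{lemma}

\begin{IEEEproof}
We apply Proposition~\ref{p_bns} with $\Psi=\pi F/Q$. By \eqref{e_F}, the right-hand side is a product of $N$ equal factors, one for each gadget. Each factor is
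\[
\Ex\exp\Big(\frac{\mathrm{i}\pi}{Q}\,(u^0-u^1)\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}\one_{K(w_0)}(x^\omega)\Big),
\]
where $(u^0,x^0)$ and $(u^1,x^1)$ are independent and uniform in $\{0,1\}^{k+1}$.

If these two vectors agree in some coordinate, the exponent vanishes. Otherwise $x^\omega$ runs through the whole cube, and $(-1)^{|\omega|}=(-1)^{|x^0|}(-1)^{|x^\omega|}$. In that case the sum is $\pm Q$ by (K1), and the exponential is $-1$. The second case has probability $2^{-k-1}$, so each factor equals $1-2^{-k}$. By \eqref{e_par}, every cylinder intersection $\chi$ satisfies
\begin{equation}
\big|\Ex\,\chi\,e^{\mathrm{i}\pi F/Q}\big|\le(1-2^{-k})^{N/2^{k+1}}\le e^{-N/2^{2k+1}}=e^{-\Gamma-2}. \label{e_disc}
\end{equation}

Suppose that a protocol as in the statement exists. We can fix its randomness so that it succeeds on at least $2/3$ of all instances. Then
\[
\mathrm{Re}\ \Ex\,e^{\mathrm{i}\pi(F-\hat F)/Q}\ge\tfrac23\cos(\pi/10)-\tfrac13>\tfrac14 .
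\]
However, the boards partition the instances into at most $2^\Gamma$ cylinder intersections, and $\hat F$ is constant on each. By \eqref{e_disc}, the same expectation has modulus at most $2^\Gamma e^{-\Gamma-2}<1/4$. This is a contradiction.
\end{IEEEproof}

\section{Lower Bounds on the Averaging Time}
\label{s_main}

We combine the preceding lemmas into one statement, and then choose its parameters in three ways.

\begin{prop}
\label{p_main}
There is an absolute constant $C_0$ with the following property. Let $\beta\ge2$ and $h,s,B\ge1$ be integers, and let $Q=\beta^h$ and $m=\lceil\log(2Q)\rceil$. Suppose that
\begin{equation}
C_0\,m^7\beta\,Q^6s^2B\le n
\qquad\text{and}\qquad
C_0\,m^5Q^4sB\,\epsilon\le1 . \label{e_cond}
\end{equation}
Then there is a family of $n$-node networks, with degrees at most $5\beta$ and diameter at most $9hs+10\lceil\log_\beta n\rceil$, on which no broadcast protocol with $B$-bit packets $\epsilon$-averages in $Qs$ or fewer steps. Each node has the same out-degree throughout the family.
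\end{prop}

\begin{IEEEproof}
Take the family of Section~\ref{s_net}, and use (N1) and (N2). A protocol that is accurate earlier can keep its estimate until step $T=Qs$. Multiplying that estimate by $n/U\le8N$ gives $F$ to within $8N\epsilon$. Since $N=O(m^5Q^5sB)$, the second condition in \eqref{e_cond} makes this error at most $Q/10$. Lemma~\ref{l_sim} then contradicts Lemma~\ref{l_disc}.
\end{IEEEproof}

The protocol in Proposition~\ref{p_main} may be designed for the family. Consequently, all the lower bounds below remain true if every node is told the out-degrees of all nodes.

\begin{theorem}
\label{t_main}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $B\ge1$, $\epsilon\ge0$ and $D\ge40\log n$, and suppose that
\[
X=\min\Big\{\Big(\frac{n}{BD^2}\Big)^{1/6},\ \Big(\frac1{\epsilon BD}\Big)^{1/4}\Big\}\ \ge\ C\log n .
\]
(For $\epsilon=0$ the second term is omitted.) If a broadcast protocol with $B$-bit packets $\epsilon$-averages in $T$ steps on all $n$-node networks with degrees at most 10 and diameter at most $D$, then
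\[
T\ \ge\ \frac{D\,X}{C\log^2n}.
\]
\end{theorem}

\begin{IEEEproof}
Take $\beta=2$ and $s=\lfloor D/(18\log n)\rfloor$, so that $s\ge D/(36\log n)$. Let $C_1$ be a large constant, and set $C=72C_1$. Let $Q=2^h$ be the largest power of two that does not exceed $X/(C_1\log n)$. Then $1\le h\le\log n$ and $m\le2\log n$. The diameter bound of Proposition~\ref{p_main} is at most $D/2+20\log n\le D$. Moreover,
\begin{align*}
m^7\beta Q^6s^2B&=O\big(Q^6D^2B\log^5n\big)=O\big(n/C_1^6\big),\\
m^5Q^4sB\,\epsilon&=O\big(Q^4DB\,\epsilon\log^4n\big)=O\big(1/C_1^4\big).
\end{align*}
So \eqref{e_cond} holds when $C_1$ is large enough, and $T>Qs\ge DX/(72C_1\log^2n)$.
\end{IEEEproof}

For $\epsilon=0$ and polylogarithmic $B$, the bound is $n^{1/6}D^{2/3}$ up to polylogarithmic factors. It exceeds $D$ by a polynomial factor whenever $D\le n^{1/2-\delta}$ for a fixed $\delta>0$.

\begin{corollary}
\label{c_rate}
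No broadcast protocol with packets of $\mathrm{poly}(\log n,\log(1/\epsilon))$ bits $\epsilon$-averages in $\mathrm{poly}(D,\log n,\log(1/\epsilon))$ steps on all networks with degrees at most 10. The same holds for finding an $\epsilon$-optimal point of $\Phi(y)=\frac1n\sum_i(y-v_i)^2$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{t_main} with $D=\lceil40\log n\rceil$ and $\epsilon=1/n$. For the second claim, $\Phi(y)-\min\Phi$ is the squared distance from $y$ to the average.
\end{IEEEproof}

Taking $\beta$ to be a small power of $n$ makes the diameter constant.

\begin{theorem}
\label{t_const}
Let $0<\delta\le1/12$, and let $n$ be sufficiently large in terms of $\delta$. No broadcast protocol with packets of at most $n^\delta$ bits $n^{-2/3}$-averages in $n^{1/6-\delta}$ or fewer steps on all $n$-node networks of diameter at most $129\lceil1/\delta\rceil$.
\end{theorem}

\begin{IEEEproof}
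Take $h=\lceil1/\delta\rceil$, $s=1$ and $\beta=\lceil n^{(1/6-\delta)/h}\rceil$. Then $n^{1/6-\delta}\le Q\le2^hn^{1/6-\delta}$. Since $\log_\beta n\le12h$, the diameter bound is at most $129h$. Up to factors that depend only on $\delta$, we have $\beta Q^6B\le n^{1-4\delta}$ and $Q^4B\le n^{2/3-3\delta}$. Hence \eqref{e_cond} holds with $\epsilon=n^{-2/3}$ for large $n$.
\end{IEEEproof}

Our last result shows that, after a small change to the networks, the iteration \eqref{e_ratio} nearly attains the lower bound. As in \cite{VHD}, the upper bound comes from a positive column in a product of transition matrices.

\begin{theorem}
\label{t_tight}
Let $n$ be sufficiently large, and let $Q$ be a power of two with $2\le Q\le n^{1/6}/\log^2n$. There is a family of networks with between $n$ and $2n$ nodes, degrees at most 10, diameter $O(\log n)$ and reliable links, on which
\begin{itemize}
\item[(i)] no broadcast protocol with packets of at most $\log^2n$ bits $(1/n)$-averages in $Q$ steps;
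\item[(ii)] ratio consensus with $O(\log n)$-bit packets brings every node within $1/n$ of the average in $O(Q\log^2n)$ steps.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Start from the family with $\beta=2$, $s=1$ and $B=\lfloor\log^2n\rfloor$. Condition \eqref{e_cond} holds with $\epsilon=2/n$. Let $H=\lceil\log n\rceil+5$, and add nodes $\theta_1,\dots,\theta_H,\eta_1,\dots,\eta_H$ with initial value 0. Replace the link from $p_0$ to the distribution tree by a path through $\theta_1,\dots,\theta_H$. For each $i$, add the links $\theta_i\to\eta_i$ and $\eta_i\to\eta_{i-1}$, where $\eta_0=p_0$. The degrees remain at most 10, and the diameter remains $O(\log n)$.

The new nodes hear only $p_0$ and one another, so Lemma~\ref{l_sim} holds with them counted as public. The average is now $UF/n'$, where $n'=n+2H\le2n$. The proof of Proposition~\ref{p_main} therefore gives (i).

For (ii), consider the random walk with transition matrix $M$. Every cycle of the network passes through $p_0$. Let $\Lambda$ be the greatest length of a path that meets $p_0$ only at its end. Then $\Lambda=O(L+\log n)=O(Q\log n)$, and also $\Lambda\le2n$. At each step the walk leaves its current node with probability at least $1/2$. By Markov's inequality, from any start it visits $p_0$ within $4\Lambda$ steps with probability at least $1/2$.

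Now start the walk at $p_0$, and fix a time $t\le4\Lambda$. An excursion from $p_0$ reaches $\theta_i$ with probability $2^{1-i}$, and it reaches the distribution tree with probability $2^{-H}$. So the walk enters that tree by time $t$ with probability at most $4\Lambda2^{-H}\le1/4$. The expected number of steps that one excursion spends in $\{\theta_i,\eta_i:i\ge6\}$ is at most $\sum_{i\ge6}4\cdot2^{1-i}=1/4$. Summing over the possible starting times of the current excursion shows that the walk is in this set at time $t$ with probability at most $1/4$.

Hence, with probability at least $1/2$, the walk is at $p_0$ or in $\{\theta_i,\eta_i:i\le5\}$ at time $t$. From any of these nodes it is at $p_0$ six steps later with probability at least $3^{-6}$. It follows that, with $t_0=4\Lambda+6$, every entry in column $p_0$ of $M^{t_0}$ is at least $\kappa=3^{-6}/4$. The same is then true of all higher powers of $M$.

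By Hajnal's inequality \cite{Hajnal} (Proposition 1 of \cite{VHD}), any two entries in a column of $M^t$ differ by at most $(1-\kappa)^{\lfloor t/t_0\rfloor}$. Writing $\bar v$ for the average, we obtain
\[
\big|y_t[i]-\bar v\,z_t[i]\big|=\Big|\sum_j(v_j-\bar v)M^t[j,i]\Big|\le n'(1-\kappa)^{\lfloor t/t_0\rfloor}.
\]
Every node is $O(\log n)$ links away from $p_0$, and the positive entries of $M$ are at least $1/4$. So $z_t[i]\ge n^{-O(1)}$ once $t\ge t_0+O(\log n)$. The error of every estimate is therefore at most $1/(2n)$ at some time $t=O(t_0\log n)=O(Q\log^2n)$.

Finally, truncate each share to $b$ binary places. Since $M$ is stochastic, this changes $y_t$ and $z_t$ by at most $4n't2^{-b}$ in the $\ell_1$ norm. A choice of $b=O(\log n)$ keeps the total error below $1/n$.
\end{IEEEproof}

\section{Concluding Remarks and Future Work}
\label{s_concl}

Out-degrees allow the nodes of a directed network to conserve mass, and running sums extend this to packet-dropping links. Our results show that, with short broadcast packets, the time for which that mass stays in transit can be a real cost. On the networks of Theorem~\ref{t_tight}, every node is $O(\log n)$ links from every other, and yet no protocol improves substantially on waiting for the mass to mix.

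The best exponent remains open. Of the six powers of $Q$ in \eqref{e_n}, one comes from the length of a gadget, one from the number of time steps, and four from the factor $2^{2k}$ in \eqref{e_disc}. A stronger multiparty bound for the function \eqref{e_F} would improve the theorems without any change to the gadgets.

The proof also uses that a node sends one packet to all its listeners and does not know who they are. It does not cover unicast links, or nodes that know the identities of their out-neighbors. The hard networks are also not balanced. It would be interesting to know whether any of these changes permits averaging in time polynomial in $D$ and $\log n$.

\end{document}
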